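# Lower Bounds for Back-Translating Schematic Rzk Proofs to Simplicial Type Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proof assistant Rzk implements a variant of Riehl and Shulman's simplicial type theory (RSTT). Kudasov, Sim, and Ahrens relate its declarative theory, dRzk, to RSTT by a back-translation on a fragment of derivations, and conjecture conservativity in general. We prove lower bounds on every possible back-translation between these universe-free theories.

First, we give statements over one abstract cube and one abstract tope that have polynomial-size proofs in dRzk, but only proofs of at least exponential size in RSTT. The short proofs use no axioms, but they use shapes that depend on the ambient cube context.

Second, we allow a side condition saying that an abstract tope is a family of total preorders, which goes beyond the inclusions that Rzk can declare. We also assume ordinary and relative function extensionality. Then free-standing restrictions alone give a non-elementary speed-up. If both theories also have natural numbers, conservativity fails in this setting.

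## 1 Introduction

In this paper, we ask what it costs to turn an Rzk proof into a proof in the type theory of Riehl and Shulman [2017]. We construct schematic statements for which the cost is high, however the translation is done.

### 1.1 Background on Shapes and Back-Translation

An extension type of RSTT is formed over a *closed* shape: its topes mention only the variable being bound. Declarative Rzk [Kudasov et al. 2026, §4] replaces this former by two others, a shape-indexed function type and a restriction $B[\varphi\mapsto b]$. Their rules allow topes to mention the ambient cube variables.

Kudasov et al. define a translation $\tau$ from RSTT to dRzk. They also define a rule-by-rule back-translation $\sigma$ for derivations with *ext-style hypotheses*, in which no variable is assumed at a type with a free-standing restriction. Their Theorem 5.8 asserts conservativity for these derivations, and their Conjecture 5.9 asserts it for all derivations. It is natural to hope that a refinement of $\sigma$ handles the general case at moderate cost.

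### 1.2 This Paper: Lower Bounds via Width

We show that, in general, the cost is not moderate. Write $2_0=1$ and $2_{n+1}=2^{2_n}$. Our results are as follows.

| Statement | Tope side conditions | Added to both theories | dRzk feature used | dRzk proof size | RSTT proof size |
|---|---|---|---|---|---|
| $T_d$ (§4) | none | nothing | non-closed shapes | $d^{O(1)}$ | $>2^{d/2}$ |
| $S_n$ (§5) | total preorders | extensionality | free-standing restrictions | $2^{O(n)}$ | $\ge\sqrt{2_n}$ |
| $S_{\mathbb N}$ (§5) | total preorders | extensionality, $\mathbb N$ | free-standing restrictions | finite | no proof |

The first row concerns the systems and parameter contexts exactly as Kudasov et al. define them, and its short derivations even have ext-style hypotheses. The other two rows use only closed shapes, but they need side conditions between compound topes. These are available in Riehl and Shulman's type theory with shapes, but they lie outside the parameter contexts of Kudasov et al. Thus we do not refute their conjecture as stated. We bound the efficiency of any proof of it, and we give an extension in which it is false.

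All three lower bounds concern one quantity, the *width* of a derivation: the largest number of cube coordinates in scope at once. In §3 we show that derivations of bounded width have models in which the tope layer is only locally consistent. Closedness of shapes is what makes these models sound.

## 2 The Two Theories

In this section, we fix our conventions and collect two standard tools for writing short proofs.

### 2.1 Rules, Size, and Width

Judgements have the form $\Xi\mid\Phi\mid\Gamma\vdash\mathcal J$, with a cube, a tope, and a type context. Topes are built from atoms by $\top,\bot,\wedge,\vee$. The interval $\mathbf 2$ is totally ordered, with distinct endpoints $0$ and $1$.

By *RSTT* we mean the theory of Riehl and Shulman [2017, §§2–3] without universes or axioms. We allow $\mathsf{rec}_\vee$ and $\mathsf{rec}_\bot$ on types as well as on terms. The extension type
$$\Big\langle \textstyle\prod_{t:Y\mid\psi}C\ \Big|\ \varphi\mapsto a\Big\rangle$$
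requires $\varphi$ and $\psi$ to be topes in the context $t:Y$ alone, with $\varphi\vdash\psi$. We omit the brackets when $\varphi$ is $\bot$.

By *dRzk* we mean the theory of Kudasov et al. [2026, §4]. It contains RSTT through $\tau$, which we leave implicit. We use two of its features, both from their Fig. 4.

- In $\prod_{t:\{Y\mid\psi\}}C$, the tope $\psi$ may mention the variables of $\Xi$.
- The restriction $C[\varphi\mapsto a]$ is a type for any tope $\varphi$ over $\Xi$. Its elements are the elements of $C$ that are definitionally equal to $a$ under $\varphi$.

Statements are schematic over *parameters*: cubes, topes, terms, and type families [Kudasov et al. 2026, Def. 3.3].

*Extensionality* consists of two axiom schemes, ranging over all types of the theory in question. The first says that a product of contractible types is contractible. The second says that an extension type of a contractible family over a closed shape is contractible [Riehl and Shulman 2017, Axiom 4.6].

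Our lower bounds hold for a stronger theory. Let $\mathrm{RSTT}^+$ be RSTT with extensionality, equality reflection, and a type $\mathbb N$ of natural numbers with its induction rule.

**Definition 2.1 (Size and width).** A derivation is a sequence of judgements, each following from earlier ones by a rule. Expressions are written in full, with type annotations. Tope entailments are side conditions, and their proofs are not counted. The *size* of a derivation is its number of symbols.

A variable of a product cube has one *coordinate* for each factor that is $\mathbf 2$ or a cube parameter. The *width* of a cube context is its number of coordinates. The *width* of a derivation is the largest number of coordinates in scope, free or bound, at any position in it.

The size of a derivation is at least its width.

### 2.2 Classical Reasoning and Numerals

Fix a type $O$, which plays the role of falsity, and write $\neg C$ for $C\to O$.

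Consider a many-sorted first-order language. Interpret each sort by a type or a closed shape, each function symbol by a term, and each atom by a type of the form $\neg C$. When a type $C$ itself is used as an atom, we mean $\neg\neg C$. Equality is used only on sorts that are types. Interpret $\forall,\to,\wedge,\bot$ by $\prod,\to,\times,O$, and define the other connectives classically.

**Lemma 2.2 (Classical reasoning).** A fixed classical proof, in which sorts are not presumed inhabited, yields a dRzk derivation of its interpreted conclusion from its interpreted premises. The size is polynomial in the size of the interpretation.

*Proof.* This is the negative translation. The type $O$ and every type $\neg C$ admit double negation elimination. This property passes to binary products, and from the codomain of a function type to the function type. Hence every interpreted formula has it. The logical rules are then abstraction, application, pairing, and projection. Substitution of equals follows from path induction and double negation elimination. The number of these steps does not depend on the interpretation. ∎

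Both of our statements have as parameters a type $A$, a type family $i\sqsubseteq k$ on $A\times A$, and terms $\mathsf{zero}:A$ and $\mathsf{suc}:A\to A$. For a term $M:A$, let $\mathsf{Fin}(M)$ be the product of the three types
$$\prod_i i\sqsubseteq M,\qquad \prod_i \big(i\sqsubseteq\mathsf{zero}\to i=\mathsf{zero}\big),\qquad \prod_{i,k}\big(i\sqsubseteq\mathsf{suc}\,k\to\neg(i\sqsubseteq k)\to\neg(i=\mathsf{suc}\,k)\to O\big).$$

**Lemma 2.3 (Large numerals).** There are terms $M_d\equiv\mathsf{suc}^{2^d}\,\mathsf{zero}$ and $M^*_n\equiv\mathsf{suc}^{2_n}\,\mathsf{zero}$ with the following property. Let $J$ be a family over $A$, and suppose $J(\mathsf{zero})$ and $\prod_k (J(k)\to J(\mathsf{suc}\,k))$. Then $J(M_d)$ has a derivation of size polynomial in $d$ and the size of $J$. Likewise $J(M_n^*)$ has a derivation of size polynomial in $2^n$ and the size of $J$.

*Proof.* Put $A_0=A$ and $A_{r+1}=A_r\to A_r$, and let $\mathsf{tw}_r=\lambda u\,x.\,u(u\,x):A_{r+2}$. Define
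$$M_d=\mathsf{tw}_0(\cdots(\mathsf{tw}_0\,\mathsf{suc})\cdots)\,\mathsf{zero},\qquad M_n^*=\mathsf{tw}_{n-1}\cdots\mathsf{tw}_0\,\mathsf{suc}\,\mathsf{zero},$$
with $d$ occurrences of $\mathsf{tw}_0$ in $M_d$. Put $J_0=J$ and $J_{r+1}(u)=\prod_{x:A_r}(J_r(x)\to J_r(u\,x))$. The premises are $J_0(\mathsf{zero})$ and $J_1(\mathsf{suc})$. The term $\lambda u\,p\,x\,q.\,p\,(u\,x)\,(p\,x\,q)$ has type $J_{r+2}(\mathsf{tw}_r)$. Applying these terms to one another gives both claims, since $J_r$ is larger than $J$ by a factor $2^{O(r)}$. ∎

## 3 Models of Bounded Width

In this section, we isolate what is needed to interpret $\mathrm{RSTT}^+$ derivations of width at most $N$.

A *marked set* is a set with a distinguished subset of *marked* elements. Maps of marked sets preserve marks, and a tuple is marked when all its entries are.

Let $\mathcal C_N$ be the category of contexts $\Xi\mid\Phi$ of width at most $N$, over the given cube and tope parameters. A morphism from $\Xi'\mid\Phi'$ to $\Xi\mid\Phi$ is a substitution $\theta$ of points with $\Phi'\vdash\Phi[\theta]$. Two substitutions are identified when $\Phi'$ entails their equality.

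**Definition 3.1 (Shape model).** A *shape model of width $N$* is a functor $F$ from $\mathcal C_N$ to marked sets satisfying the following conditions.

1. *Products.* The empty context goes to a marked point. For a closed shape $\{t:Y\mid\psi\}$, the map
$$F(\Xi,t:Y\mid\Phi,\psi)\longrightarrow F(\Xi\mid\Phi)\times F(t:Y\mid\psi)$$
is an isomorphism of marked sets whenever the left context has width at most $N$.
2. *Covers.* If $\Phi\vdash\bot$, then $F(\Xi\mid\Phi)$ is empty. If $\Phi\vdash\varphi\vee\psi$, then the set $F(\Xi\mid\Phi)$ is the pushout of
$$F(\Xi\mid\Phi,\varphi)\longleftarrow F(\Xi\mid\Phi,\varphi,\psi)\longrightarrow F(\Xi\mid\Phi,\psi),$$
and each of its marked elements comes from a marked element of one of the two sides.

Note that $F$ need not send conjunctions to intersections, nor inclusions to injections.

**Proposition 3.2 (Soundness).** Let $F$ be a shape model of width $N$. Interpret the type-family parameters by families of marked sets, and the term parameters by marked elements. If $\mathrm{RSTT}^+$ inhabits a closed type by a derivation of width at most $N$, then the interpretation of that type has a marked element.

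*Proof.* We adapt the set-theoretic interpretation, defined as usual as a partial function on annotated expressions [Streicher 1991; Hofmann 1997]. A context $\Xi\mid\Phi\mid\Gamma$ denotes a marked set of tuples $(\xi,\gamma)$, where $\xi\in F(\Xi\mid\Phi)$ and $\gamma$ lists values for $\Gamma$. A type assigns a marked set to every tuple. A term chooses an element of that set for every tuple, and chooses a marked one when the tuple is marked. Definitional equality is equality of these assignments.

*Martin-Löf formers.* A $\Pi$-type consists of all dependent functions. A function is marked when it sends marked arguments to marked values. Sums and coproducts have the evident marks, and all elements of the unit type and of $\mathbb N$ are marked. The type $a=b$ is a marked point if the two values are equal, and is empty otherwise. The usual rules and equality reflection hold on the underlying sets, and each term former preserves marks.

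*Extension types.* Write $\langle\xi,p\rangle$ for the inverse of the isomorphism in condition (1). Let $\iota:F(t:Y\mid\varphi)\to F(t:Y\mid\psi)$ be induced by the inclusion. At $(\xi,\gamma)$, the type $\langle\prod_{t:Y\mid\psi}C\mid\varphi\mapsto a\rangle$ denotes
$$\Big\{u\in\prod_{p\in F(t:Y\mid\psi)}C(\langle\xi,p\rangle,\gamma)\ \Big|\ u(\iota q)=a(\langle\xi,q\rangle,\gamma)\text{ for all }q\in F(t:Y\mid\varphi)\Big\}.$$
Such a $u$ is marked when $u(p)$ is marked for every marked $p$.

Abstraction is currying. It preserves marks because $\langle\xi,p\rangle$ is marked whenever $\xi$ and $p$ are. A point $s$ with $\Phi\vdash\psi(s)$ is a morphism of $\mathcal C_N$, and application to $s$ is evaluation at $F(s)(\xi)$. The $\beta$- and $\eta$-rules follow from $F(\mathrm{id},s)(\xi)=\langle\xi,F(s)(\xi)\rangle$. If $\Phi\vdash\varphi(s)$, then $F(s)$ factors through $\iota$, which gives the boundary rule.

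*Tope eliminators.* An inconsistent context has no tuples, so the rules for $\mathsf{rec}_\bot$ hold. Suppose $\Phi\vdash\varphi\vee\psi$. Pushouts of sets are stable under pullback, so the tuples over $\Phi$ form the pushout of the tuples over $\Phi,\varphi$ and over $\Phi,\psi$. Types or terms that agree over $\Phi,\varphi,\psi$ therefore glue uniquely. A glued term preserves marks, since every marked tuple comes from a marked tuple on one side.

*Substitution.* Every clause commutes with reindexing along $F(\theta)$ and with substitution of terms. For extension types, this uses that the index sets $F(t:Y\mid\psi)$ and $F(t:Y\mid\varphi)$ do not depend on $\Xi\mid\Phi$. So the weakening and substitution lemmas hold for expressions of width at most $N$, by induction on expressions. Provably equal points give the same morphism, so tope equality implies definitional equality.

*Extensionality.* A contraction makes the underlying set of a type a singleton. A product or extension type of singletons is a singleton, since any boundary condition holds automatically. Its element is marked if the given family of contractions is.

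The claim now follows by induction on the derivation. ∎

In both applications, $A$ will denote $\{0,\dots,K-1\}$ with every element marked. We take $\mathsf{zero}=0$ and $\mathsf{suc}\,k=\min(k+1,K-1)$. The type $i\sqsubseteq k$ is a marked point if $i\le k$, and is empty otherwise. We call this the *standard interpretation of size $K$*. If $O$ has no marked element and $L\ge K-1$, then $\mathsf{Fin}(\mathsf{suc}^L\,\mathsf{zero})$ has a marked element.

## 4 An Exponential Gap over a Bare Tope Parameter

In this section, we use no tope side conditions and no axioms. The statement expresses that every unbounded directed family of points in $\mathbf 2^d$ contains a three-term chain that is monotone in each coordinate.

### 4.1 The Statement

Fix $d\ge1$. The parameters are:

- a cube $I$ and a tope $\chi$ on $I\times\mathbf 2^d$, giving a closed shape $X$ with points $x=(x_0,x_1,\dots,x_d)$;
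- a type $O$ and a type family $x\prec y$ over $X\times X$;
- the data $A,\sqsubseteq,\mathsf{zero},\mathsf{suc}$ of §2.2, and a term $\kappa:\mathbf 2^d\to A$.

For $\varepsilon:\mathbf 2^d$, the following tope says that $y$ lies in direction $\varepsilon$ from $x$:
$$\mathsf{dir}(\varepsilon,x,y)=\bigwedge_{j=1}^d\big((\varepsilon_j\equiv1\wedge x_j\le y_j)\vee(\varepsilon_j\equiv0\wedge y_j\le x_j)\big).$$

Let $H_d$ be the product of the following RSTT types. Every shape in them is closed.

- **(H1)** $\mathsf{Fin}(M_d)$.
- **(H2)** $\prod_{x,y,z:X}(x\prec y\to y\prec z\to x\prec z)$.
- **(H3)** $\prod_{x,y:X}\neg\prod_{z:X}(x\prec z\to y\prec z\to O)$.
- **(H4)** $\prod(\kappa\,\varepsilon=\kappa\,\varepsilon'\to x\prec y\to y\prec z\to O)$, over the single shape of tuples $(x,y,z,\varepsilon,\varepsilon')$ with $x,y,z:X$ and $\mathsf{dir}(\varepsilon,x,y)\wedge\mathsf{dir}(\varepsilon',y,z)$.
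- **(H5)** For each $1\le j\le d$, the type of pairs $(c_j,g_j)$ with
$$c_j:\prod_{(x,y):X\times X\mid x_j\equiv y_j}\neg(x\prec y),\qquad g_j:\Big\langle\prod_{(x,y):X\times X}(x\prec y\to O\to O)\ \Big|\ x_j\equiv y_j\mapsto\lambda e\,o.\,c_j(x,y)\,e\Big\rangle.$$

In (H5), the boundary is understood as a subshape of $X\times X$. Put $T_d=H_d\to\prod_{x:X}O$.

**Theorem 4.1 (Exponential gap).**

1. dRzk inhabits $T_d$ by a derivation of size $d^{O(1)}$ with ext-style hypotheses.
2. RSTT inhabits $T_d$.
3. Every $\mathrm{RSTT}^+$ derivation of an inhabitant of $T_d$ has width greater than $2^{d/2}$.

In particular, no back-translation from dRzk to RSTT has polynomial overhead.

### 4.2 Proving the Statement

Hypothesis (H5) serves to make case splits coherent. Suppose $e:x\prec y$, and let $o_1:O$ under $x_j\le y_j$ and $o_2:O$ under $y_j\le x_j$. Then
$$\mathsf{rec}_\vee\big(g_j(x,y)\,e\,o_1,\ g_j(x,y)\,e\,o_2\big):O\tag{1}$$
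is well-formed, since both branches compute to $c_j(x,y)\,e$ on the overlap.

*Proof of Theorem 4.1(2).* Starting from the given point, (H2) and (H3) provide a chain $x^1\prec\dots\prec x^L$ with $L=2^{2^d}+1$. Apply (1) to every pair and every coordinate. In each branch, every pair $a<b$ has a constant $\varepsilon^{ab}\in\{0,1\}^d$ with $\mathsf{dir}(\varepsilon^{ab},x^a,x^b)$.

By counting, two indices $a<b$ satisfy $\{\varepsilon^{ac}:c>a\}=\{\varepsilon^{bc}:c>b\}$. So $\varepsilon^{ab}=\varepsilon^{bc}$ for some $c>b$, and (H4) gives $O$. ∎

*Proof of Theorem 4.1(1).* Assume $H_d$ and a point of $X$. Using a non-closed shape, define the atom
$$E(x,y,i)=\neg\prod_{\varepsilon:\{\mathbf 2^d\mid\mathsf{dir}(\varepsilon,x,y)\}}\neg(\kappa\,\varepsilon=i).$$
We first derive the interpretations of two formulas:
$$x\prec y\to\exists i.\,E(x,y,i),\tag{2}$$
$$x\prec y\wedge y\prec z\wedge E(x,y,i)\wedge E(y,z,i)\to\bot.\tag{3}$$
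For (3), apply the two proofs of $E$ in turn and conclude by (H4).

For (2), let $e:x\prec y$ and $k:\prod_i\neg E(x,y,i)$. Let $\mathsf{dir}_j$ consist of the first $j$ conjuncts of $\mathsf{dir}$, and put $K_j=\prod_{\varepsilon:\{\mathbf 2^d\mid\mathsf{dir}_j(\varepsilon,x,y)\}}O$. Then
$$\lambda\varepsilon.\,k\,(\kappa\,\varepsilon)\,(\lambda u.\,u\,\varepsilon\,\mathsf{refl}):K_d.$$
There is also a map $K_j\to K_{j-1}$: given $u$ and $\varepsilon$, split by (1) and apply $u$ to $\varepsilon$ with its $j$-th coordinate replaced by $1$ or $0$, respectively. Composing these $d$ maps and evaluating at $(0,\dots,0)$ gives $O$. This derivation has polynomial size.

The remaining reasoning is first-order and independent of $d$, apart from one use of Lemma 2.3. Define
$$\mathsf{Out}(x,i)=\exists y.\,(x\prec y\wedge E(x,y,i)),\qquad x\sim_k y\ =\ \forall i\sqsubseteq k.\,(\mathsf{Out}(x,i)\leftrightarrow\mathsf{Out}(y,i)).$$
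Call a definable subset of $X$ *unbounded* if it has an element $\prec$-above each point. By (H3), $X$ is unbounded. Unbounded sets are nonempty, since we were given a point. If an unbounded set is split in two, then one part is unbounded, by (H2) and (H3).

Let $J(k)$ say that some $\sim_k$-class is unbounded. Splitting $X$ by $\mathsf{Out}(-,\mathsf{zero})$ proves $J(\mathsf{zero})$. Splitting an unbounded $\sim_k$-class by $\mathsf{Out}(-,\mathsf{suc}\,k)$ proves $J(k)\to J(\mathsf{suc}\,k)$. Both steps use (H1). Lemmas 2.2 and 2.3 now give $J(M_d)$ in polynomial size.

Choose $x\prec y$ in an unbounded $\sim_{M_d}$-class. By (2), we have $E(x,y,i)$ for some $i$, and hence $\mathsf{Out}(x,i)$. Since $i\sqsubseteq M_d$, we also have $\mathsf{Out}(y,i)$. This contradicts (3).

The only restrictions in this derivation come from translated RSTT types. They occur on shape-$\Pi$ codomains, or at the root of the type of an application. So the derivation has ext-style hypotheses in the sense of Kudasov et al. [2026, Def. 5.7]. ∎

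**Remark 4.2 (Consequence for $\sigma$).** Being ext-style constrains the restrictions in a type, but it does not require its shapes to be closed. The back-translation $\sigma$ sends the function type in $E$ to an extension type over the same shape, which is not a type of RSTT. So the argument for Theorem 5.8 of Kudasov et al. needs the further hypothesis that shapes are closed. By Theorem 4.1, no repair of polynomial cost can avoid some such hypothesis.

### 4.3 The Lower Bound

Call the open real interval $\big(\frac{j-1}d,\frac jd\big)$ the $j$-th *band*. Consider points $x=(x_0,\dots,x_d)$ with $x_0\in\mathbb N$ and with $x_j$ in the $j$-th band for $j\ge1$. Let $\mathrm{sg}(x,y)\in\{0,1\}^d$ have $j$-th entry $1$ exactly when $x_j<y_j$.

**Definition 4.3 (Scattered set).** A finite set $\Theta$ of such points is *scattered* if

1. distinct elements differ in each of the coordinates $1,\dots,d$, and
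2. no three distinct elements satisfy $\mathrm{sg}(x,y)=\mathrm{sg}(y,z)$.

We use two kinds of model of the tope logic, both interpreting $I$ by $\mathbb N$. In $\mathfrak A_\Theta$, the interval is $[0,1]$ and $\chi$ is the scattered set $\Theta$. In $\mathfrak B$, the interval is $\{0,\frac12,1\}$ and $\chi$ is always true. Collapsing $(0,1)$ to $\frac12$ gives a homomorphism $r:\mathfrak A_\Theta\to\mathfrak B$. Topes are positive formulas, so homomorphisms preserve them.

Let $F(\Xi\mid\Phi)$ be the set of assignments in $\mathfrak B$ that satisfy $\Phi$. Mark those of the form $r\alpha$, where $\alpha$ satisfies $\Phi$ in some $\mathfrak A_\Theta$.

**Lemma 4.4.** If $N^2\le2^d$, then $F$ is a shape model of width $N$.

*Proof.* Functoriality and the cover condition hold because $\mathfrak B$ and each $\mathfrak A_\Theta$ are models of the tope logic. The empty assignment is marked. The product map is bijective and preserves marks. It remains to show that a pair of marked assignments is marked.

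Let the two marks be witnessed by $\alpha$ in $\mathfrak A_\Theta$ and $\alpha'$ in $\mathfrak A_{\Theta'}$. Discard each $x\in\Theta$ for which $x_1$ is not the value of a coordinate under $\alpha$, and likewise for $\Theta'$. This changes the truth of no atom. By Definition 4.3(1), we now have $|\Theta|+|\Theta'|\le N$.

There are fewer than $2^d$ ordered pairs of distinct elements lying both in $\Theta$ or both in $\Theta'$. Choose $\varepsilon\in\{0,1\}^d$ that is not $\mathrm{sg}$ of any such pair. Reversing pairs shows that the complementary vector $\bar\varepsilon$ is not $\mathrm{sg}$ of any such pair either.

Define strictly increasing maps $\mu,\mu':[0,1]\to[0,1]$ that fix every $j/d$. They send the $j$-th band affinely onto its two open halves, with $\mu$ using the lower half exactly when $\varepsilon_j=1$. Let them act as the identity on $\mathbb N$. Then $\mathrm{sg}(\mu x,\mu'y)=\varepsilon$ for all $x\in\Theta$ and $y\in\Theta'$.

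We claim that $\Theta''=\mu\Theta\cup\mu'\Theta'$ is scattered. Condition (1) is clear. For condition (2), take distinct $x,y,z$ that do not all lie in one part. If $y$ is alone in its part, then $\mathrm{sg}(x,y)$ and $\mathrm{sg}(y,z)$ are complementary. Otherwise one of them is $\varepsilon$ or $\bar\varepsilon$, and the other comes from a pair within a part. In both cases they differ.

The maps $\mu$ and $\mu'$ are homomorphisms into $\mathfrak A_{\Theta''}$, and $r\mu=r\mu'=r$. So $(\mu\alpha,\mu'\alpha')$ is the required witness. ∎

*Proof of Theorem 4.1(3).* Suppose there is a derivation of width $N\le2^{d/2}$, and take $F$ as above. Let $O$ be one unmarked point. Let $x\prec y$ be one point, marked exactly when $x_0<y_0$. Use the standard interpretation of size $2^d$, and let $\kappa$ be any function that is injective on $\{0,1\}^d$. The marked points of $X$ are the points $(k,\frac12,\dots,\frac12)$ with $k\in\mathbb N$.

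We know that (H1) has a marked element. Each of (H2)–(H5) has exactly one element, and we check that it is marked.

- For (H2), the order on $\mathbb N$ is transitive.
- For (H3), there is a marked $z$ with $z_0>x_0,y_0$. So the inner product has no marked element.
- For (H4), suppose that all arguments are marked, with a witness in $\mathfrak A_\Theta$. The topes force $\varepsilon,\varepsilon'\in\{0,1\}^d$, and injectivity gives $\varepsilon=\varepsilon'$. Since $x_0<y_0<z_0$, the witnesses are three distinct elements of $\Theta$ with $\mathrm{sg}(x,y)=\mathrm{sg}(y,z)$. This is impossible.
- For (H5), witnesses with $x_j=y_j$ are the same element of $\Theta$, so $x\prec y$ is unmarked. Hence $c_j$ is marked. The function $g_j$ is marked because it takes an argument in $O$.

By Proposition 3.2, $T_d$ has a marked element. Applying it to these hypotheses and to a marked point of $X$ gives a marked element of $O$, a contradiction. ∎

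## 5 A Non-Elementary Gap from Free-Standing Restrictions

In this section, every shape is closed, in dRzk as well as in RSTT. The statement expresses that a totally preordered finite set with two endomaps has a *local minimum*: an element that is no larger than either of its images.

### 5.1 The Statement

The parameters are:

- cubes $W$ and $I$, and a tope $a\preceq_w b$ on $W\times I\times I$, subject to
$$\top\vdash a\preceq_w b\vee b\preceq_w a,\qquad a\preceq_w b\wedge b\preceq_w c\vdash a\preceq_w c;\tag{4}$$
- a type $B$ and terms $e_0,e_1:B$, from which we define $O=(e_0=e_1)$;
- the data $A,\sqsubseteq,\mathsf{zero},\mathsf{suc}$ of §2.2, and terms $f,g:A\to A$ and $\nu:I\to A$.

The side conditions (4) are not inclusions between declared topes, so they go beyond Kudasov et al. [2026, Def. 3.3]. They do have concrete instances, such as the order on $I=\mathbf 2$.

For a term $M:A$, let $G(M)$ be the product of the following RSTT types.

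- **(G1)** $\mathsf{Fin}(M)$.
- **(G2)** $\prod_{o,o':O}o=o'$.
- **(G3)** $\prod_{i:A}\neg\prod_{a:I}\neg(\nu\,a=i)$.
- **(G4)** $\prod_{(w,a,b,c)\mid a\preceq_w b\,\wedge\,a\preceq_w c}\big(\nu\,b=f(\nu\,a)\to\nu\,c=g(\nu\,a)\to O\big)$.

Put $S(M)=G(M)\to\prod_{w:W}O$ and $S_n=S(M_n^*)$. When natural numbers are available, put $S_{\mathbb N}=\prod_{k:\mathbb N}S(\mathsf{suc}^k\,\mathsf{zero})$.

**Theorem 5.1 (Non-elementary gap and non-conservativity).** Work over the parameters above, and let $n\ge2$.

1. dRzk with extensionality inhabits $S_n$ by a derivation of size $2^{O(n)}$. With natural numbers, it also inhabits $S_{\mathbb N}$. These derivations use only closed shapes.
2. RSTT with extensionality inhabits $S_n$.
3. Every $\mathrm{RSTT}^+$ derivation of an inhabitant of $S_n$ has width at least $\sqrt{2_n}$.
4. $\mathrm{RSTT}^+$ does not inhabit $S_{\mathbb N}$.

### 5.2 Proving the Statement

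**Lemma 5.2 (Local extension).** The following hold in either theory with extensionality, in any context $\Xi\mid\Phi\mid\Gamma$.

1. If $C$ is contractible and $c:C$ under $\varphi$, then there is $c':C$ with $c'\equiv c$ under $\varphi$.
2. If $\Phi\vdash\varphi\vee\psi$, then a proposition inhabited under $\varphi$ and under $\psi$ is inhabited.

*Proof.* For (1), regard $\Xi$ as one variable $t$ of a product cube. Then $\Phi\wedge\varphi\vdash\Phi$ is an inclusion of closed shapes, and $\prod_\Gamma C$ is a contractible family over the larger one. The extension type with boundary $\lambda\Gamma.\,c$ is therefore inhabited. Apply an inhabitant to $t$ and to the variables of $\Gamma$.

For (2), the proposition is contractible under $\psi$. By (1), it has an element there that agrees with the given one on $\varphi\wedge\psi$. Now use $\mathsf{rec}_\vee$. ∎

*Proof of Theorem 5.1(2).* Fix $w$. By (G3), we obtain points $a_l$ with $\nu\,a_l=\mathsf{suc}^l\,\mathsf{zero}$, for $0\le l\le2_n$. The conditions (4) entail $\bigvee_l\bigwedge_{l'}a_l\preceq_w a_{l'}$. By (G2) and Lemma 5.2, we may argue by cases on $l$. Unwinding (G1), we may assume that $f(\nu\,a_l)=\nu\,a_{l'}$ and $g(\nu\,a_l)=\nu\,a_{l''}$ for some $l'$ and $l''$. Then (G4) gives $O$. ∎

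*Proof of Theorem 5.1(1).* For a tope $\varphi$ in the ambient context, define
$$R(\varphi)=\sum_{e:B[\varphi\mapsto e_0]}(e=_Be_1).$$
This type expresses that $\varphi$ implies $O$, in the sense of the following two rules.

- *Elimination.* Under $\varphi$, the first component computes to $e_0$. So the second projection is a map $R(\varphi)\to O$.
- *Introduction.* Suppose $o:O$ under $\varphi$. By Lemma 5.2, the partial element $(e_0,o)$ of the contractible type $\sum_{e:B}(e=e_1)$ extends to a total one. Its components form an element of $R(\varphi)$.

Assume $G(M)$, fix $w$, and define the atom $L(a,b)=\neg R(a\preceq_w b)$. We derive the interpretations of
$$L(a,b)\vee L(b,a),\qquad L(a,b)\wedge L(b,c)\to L(a,c),$$
$$L(a,b)\wedge L(a,c)\wedge\nu\,b=f(\nu\,a)\wedge\nu\,c=g(\nu\,a)\to\bot.\tag{5}$$

Totality amounts to deriving $O$ from $R(a\preceq_w b)$ and $R(b\preceq_w a)$. For this, split on (4) by Lemma 5.2 and use elimination in each case. For the other two formulas, introduction shows that a proof of $L(a,b)$ lets us assume the tope $a\preceq_w b$ while proving $O$. Transitivity then follows from (4) and elimination, and (5) follows from (G4). These derivations do not depend on $M$.

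Now we reason classically, using Lemma 2.2. Let
$$J(k)=\exists a.\ \forall i\sqsubseteq k.\ \exists b.\,(\nu\,b=i\wedge L(a,b)).$$
For $J(\mathsf{zero})$, choose $a$ with $\nu\,a=\mathsf{zero}$ by (G3). For the step, let $a$ witness $J(k)$, and choose $c$ with $\nu\,c=\mathsf{suc}\,k$. If $L(a,c)$, then $a$ witnesses $J(\mathsf{suc}\,k)$. Otherwise $L(c,a)$, and $c$ is a witness by transitivity.

We obtain $J(M^*_n)$ by Lemma 2.3, and $J(\mathsf{suc}^k\,\mathsf{zero})$ by induction on $k:\mathbb N$. Finally, let $a$ witness $J(M)$. By (G1), we may instantiate $i$ with $f(\nu\,a)$ and with $g(\nu\,a)$. This contradicts (5). ∎

### 5.3 Admissible Preorders on a Torus

Fix $m\ge2$ and let $V=(\mathbb Z/m)^2$, with $f(v)=v+(1,0)$ and $g(v)=v+(0,1)$. A *line* is an orbit of $f$ or of $g$. For $u\in V$, put
$$\mathcal H_u=\{h:V\to\mathbb R\mid h(v)>\min(h(fv),h(gv))\text{ for all }v\ne u\}.$$
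These are the functions with no local minimum away from $u$. The directed distance to $u$ is an example. The set $\mathcal H_u$ is open in $\mathbb R^V$. It is closed under pointwise minima, and under composition with strictly increasing maps $\mathbb R\to\mathbb R$.

Let $P\subseteq V$ with $|P|<m$. Call $u$ *free for $P$* if neither line through $u$ meets $P$. Such a $u$ exists by counting.

**Definition 5.3 (Admissible preorder).** A total preorder on $P$ is *admissible* if it is induced by some $h\in\mathcal H_u$ with $u$ free for $P$.

Restrictions of admissible preorders are admissible. Also, if $v,fv,gv\in P$, then no admissible preorder has both $v\preceq fv$ and $v\preceq gv$, since $v\ne u$.

We order preorders by inclusion, so a larger preorder has more ties. A poset is *connected* if it is nonempty and any two elements are joined by a zigzag of comparable elements.

**Lemma 5.4 (Extension).** Let $P\subseteq Q\subseteq V$ with $|Q|<m$, and let $\preceq$ be admissible on $P$.

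1. For every $u$ free for $P$, some $h\in\mathcal H_u$ induces $\preceq$.
2. The poset of admissible extensions of $\preceq$ to $Q$ is connected.
3. Suppose that $\preceq'$ is admissible on $Q$ and its restriction to $P$ contains $\preceq$. Then $\preceq'$ contains an admissible extension of $\preceq$ to $Q$.

*Proof.* (1) Let $h\in\mathcal H_{u'}$ induce $\preceq$, with $u'$ free for $P$. Follow $f$ from $u'$ until reaching the $g$-orbit of $u$, and then follow $g$ to $u$. This simple path avoids $P$. Redefine $h$ along it by strictly decreasing values below $\min h$. Each vertex on the path, other than $u$, now has a smaller successor. Each vertex off the path keeps its value and still has a smaller successor, since no value has increased.

(2) Fix $u$ free for $Q$. By (1), an admissible extension exists. Applying (1) to $Q$, any two admissible extensions are induced by some $h,h'\in\mathcal H_u$. They induce the same preorder on $P$, so after an increasing reparametrisation we may assume that $h=h'$ on $P$. For $\lambda\ge0$, put
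$$h_\lambda=\min(h,\,h'+\lambda)\in\mathcal H_u.$$
Each $h_\lambda$ agrees with $h$ on $P$, and so induces an admissible extension of $\preceq$.

Strict inequalities persist under small changes. Hence, for $\lambda$ near $\lambda_0$, the preorder induced by $h_\lambda$ is contained in the one induced by $h_{\lambda_0}$. Its connected component is thus locally constant in $\lambda$, and therefore constant. For large $\lambda$ we have $h_\lambda=h$. So $h$ and $\min(h,h')$ give the same component, and by symmetry so does $h'$.

(3) Let $h\in\mathcal H_u$ induce $\preceq'$, with $u$ free for $Q$. Let $k:V\to\mathbb R$ be any function inducing $\preceq$ on $P$. For small $\delta>0$, the function $h+\delta k$ lies in $\mathcal H_u$ and keeps every strict inequality of $h$. So the preorder it induces on $Q$ is contained in $\preceq'$. On $P$, each strict inequality of $h$ is also strict for $\preceq$, and the ties of $h$ are resolved according to $\preceq$. So this preorder extends $\preceq$. ∎

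### 5.4 The Lower Bound

Let $\Xi$ have width less than $m$. A *configuration* on $\Xi$ consists of:

- an assignment $\alpha$ of vertices of $V$ to the $I$-coordinates, with image $P$, and of $0$ or $1$ to the $\mathbf 2$-coordinates;
- an equivalence relation $\approx$ on the $W$-coordinates;
- an admissible preorder $\preceq_w$ on $P$ for each $W$-coordinate $w$, depending only on the class of $w$.

A configuration is a model of the tope logic and of (4), together with an assignment for $\Xi$. Here $W$ is the set of classes, $I$ is $P$, and $\mathbf 2$ is $\{0,1\}$.

Write $c\le c'$ if the two configurations have the same $\alpha$, and $\approx$ and each $\preceq_w$ of $c$ are contained in those of $c'$. Every tope defines an upward closed set. Let $\mathrm{Conf}(\Xi\mid\Phi)$ be the poset of configurations satisfying $\Phi$. We define
$$F(\Xi\mid\Phi)=\pi_0\,\mathrm{Conf}(\Xi\mid\Phi),$$
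the set of its connected components, with every element marked.

**Lemma 5.5.** $F$ is a shape model of width $m-1$.

*Proof.* *Functoriality.* A substitution sends each coordinate to a coordinate or an endpoint. It acts on configurations by reindexing and restricting the preorders. This action is monotone and respects satisfaction. Provably equal substitutions act in the same way.

*Covers.* An inconsistent context has no configurations. If $\Phi\vdash\varphi\vee\psi$, then $\mathrm{Conf}(\Xi\mid\Phi)$ is the union of the two upward closed subsets given by $\varphi$ and $\psi$. Each comparable pair lies within one of them, namely one containing its smaller element. So the comparability graph is the pushout of the two subgraphs over their intersection. Taking components preserves this pushout.

*Products.* The empty context has one configuration. Consider the restriction map
$$\rho:\mathrm{Conf}(\Xi,t:Y\mid\Phi,\psi)\longrightarrow\mathrm{Conf}(\Xi\mid\Phi)\times\mathrm{Conf}(t:Y\mid\psi).$$
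Since $\psi$ is closed, a configuration satisfies $\Phi,\psi$ exactly when its two restrictions satisfy $\Phi$ and $\psi$. We show that the fibres of $\rho$ are connected, and that each comparable pair in the target lifts to a comparable pair. Together these imply that $\rho$ is bijective on components.

Fix $(c_1,c_2)$ in the target, and let $Q$ be the union of their vertex sets. Call an element of the fibre *split* if $\approx$ relates no coordinate of $\Xi$ to a coordinate of $t$. Every element of the fibre lies above a split one, obtained by removing those relations.

A split element is an independent choice, for each class of $c_1$ and each class of $c_2$, of an admissible extension of its preorder to $Q$. By Lemma 5.4(2), the split elements form a finite product of connected posets. Hence the fibre is connected.

Now let $(c_1,c_2)\le(c_1',c_2')$, and choose a split $c'$ over the larger pair. Apply Lemma 5.4(3) to each class of $c_1$ and of $c_2$. This gives a split $c\le c'$ over the smaller pair. ∎

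*Proof of Theorem 5.1(3) and (4).* In this model, $F(a:I)=V$ and $F(w:W)$ is a point. Enumerate $V$, and give $A=V$ the standard interpretation of size $m^2$. Interpret $f$ and $g$ as in §5.3, and $\nu$ as the identity. Let $B$ consist of two distinct marked elements $e_0$ and $e_1$, so that $O$ is empty.

Let $M=\mathsf{suc}^{m^2}\,\mathsf{zero}$. Then (G1) and (G2) are inhabited, and (G3) is inhabited because $\nu$ is surjective. No configuration has $a\preceq_w b$ and $a\preceq_w c$ together with $\alpha(b)=f(\alpha(a))$ and $\alpha(c)=g(\alpha(a))$. Since $\alpha$ is constant on components, (G4) is inhabited too. But $\prod_{w:W}O$ is empty, so $S(M)$ is empty.

For (3), take $m=\sqrt{2_n}$, which is an integer for $n\ge2$. By Proposition 3.2, no derivation of width less than $m$ inhabits $S_n$.

For (4), suppose that a derivation inhabits $S_{\mathbb N}$, and take $m\ge2$ greater than its width. Evaluating its interpretation at $k=m^2$ gives an element of the empty set. ∎

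## 6 Related Work

*Extension types and conservativity.* The closest work is that of Kudasov et al. [2026], who pose the conservativity question but do not study proof size. Riehl and Shulman [2017, §1] keep shapes closed for a semantic reason, and Weinberger [2022] proves strict stability for their extension types. Our results give this choice a proof-theoretic cost. Kraus [2026] defines extension types in two-level type theory, whose conservativity is studied by Annenkov et al. [2023]. Cavallo and Sattler [2026] prove a conservativity result for reversals in opaque cubical type theories. We know of no earlier lower bound for eliminating restrictions or non-closed shapes.

*Proof theory.* Non-elementary speed-up is a classical phenomenon [Statman 1979; Pudlák 1998]. Lemmas 2.2 and 2.3 are standard; for the use of an arbitrary formula as falsity, see Friedman [1978]. Marked sets are the familiar interpretation of types as sets with a predicate, as in McKinna and Burstall [1993]. The new ingredients here are the bounded-width semantics of extension types and the two shape models.

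*Combinatorics.* The principle behind $T_d$ goes back to de Bruijn (see Kruskal [1953]), and the counting in §4.2 is the shift-graph argument of Erdős and Hajnal [1968]. Bodirsky and Kára [2010] show by a pebble game that local consistency does not decide constraints of the form $x>\min(y,z)$, which suggested $S(M)$. Keeping the only local minimum away from the inspected vertices is an idea from lower bounds for local search [Llewellyn et al. 1989]. A pebble game needs only that extensions exist. Gluing proof-relevant terms led us to require that they be connected, and the paths we use for this are tropical segments [Develin and Sturmfels 2004].

## 7 Conclusion and Future Work

A dRzk type can record a tope relation between a bound point and an ambient one. In our examples, RSTT has to compensate by bringing many points into scope together. With non-closed shapes, this costs at least exponentially much over a bare tope parameter. With free-standing restrictions, extensionality, and the side conditions (4), the cost is non-elementary. In that setting, natural numbers turn the cost into a failure of conservativity.

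Several questions remain open. We do not know whether there is a superpolynomial gap for statements without tope parameters, or whether Theorem 5.1 has an analogue without the side conditions (4). Our models are set-valued, so they give no lower bound in the presence of univalent universes. Finally, our derivations are in the declarative theory, and we have not run them through the Rzk checker.

## References

- D. Annenkov, P. Capriotti, N. Kraus, and C. Sattler. 2023. Two-level type theory and applications. *Mathematical Structures in Computer Science* 33.
- M. Bodirsky and J. Kára. 2010. A fast algorithm and Datalog inexpressibility for temporal reasoning. *ACM Transactions on Computational Logic* 11. arXiv:0805.1473.
- E. Cavallo and C. Sattler. 2026. Eliminating reversals from cubical type theories. arXiv:2605.15080.
- M. Develin and B. Sturmfels. 2004. Tropical convexity. *Documenta Mathematica* 9.
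- P. Erdős and A. Hajnal. 1968. On chromatic number of infinite graphs. In *Theory of Graphs (Tihany, 1966)*.
- H. Friedman. 1978. Classically and intuitionistically provably recursive functions. In *Higher Set Theory*, LNM 669.
- M. Hofmann. 1997. Syntax and semantics of dependent types. In *Semantics and Logics of Computation*.
- N. Kraus. 2026. Extension types for free. arXiv:2607.27387.
- J. B. Kruskal. 1953. Monotonic subsequences. *Proceedings of the AMS* 4.
- N. Kudasov, V. Sim, and B. Ahrens. 2026. Rzk: a proof assistant for synthetic ∞-categories. arXiv:2607.12207.
- D. C. Llewellyn, C. Tovey, and M. Trick. 1989. Local optimization on graphs. *Discrete Applied Mathematics* 23.
- J. McKinna and R. Burstall. 1993. Deliverables: a categorical approach to program development in type theory. In *MFCS 1993*.
- P. Pudlák. 1998. The lengths of proofs. In *Handbook of Proof Theory*.
- E. Riehl and M. Shulman. 2017. A type theory for synthetic ∞-categories. *Higher Structures* 1. arXiv:1705.07442.
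- R. Statman. 1979. Lower bounds on Herbrand's theorem. *Proceedings of the AMS* 75.
- T. Streicher. 1991. *Semantics of Type Theory*. Birkhäuser.
- J. Weinberger. 2022. Strict stability of extension types. arXiv:2203.07194.
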